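\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}

\title{A tight conditional lower bound for the sequential solution of integer quadratic resource allocation problems with nested constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schoot Uiterkamp, Hurink, and Gerards solve the quadratic resource allocation problem with nested constraints through a sequence of subproblems, two for each prefix of the $n$ variables. This takes $O(n^2)$ time for continuous and for integer variables. In the continuous case they reach $O(n\log n)$ time by computing only a Lagrange multiplier of each subproblem. We show that this speed-up has no integer counterpart under the Orthogonal Vectors Hypothesis, and hence under the Strong Exponential Time Hypothesis. For every $\varepsilon>0$ there is a constant $c$ such that, for parameters of size at most $n^c$, neither the multipliers of all subproblems nor the last components of their optimal solutions can be computed in $O(n^{2-\varepsilon})$ time. We also show that $c$ must depend on $\varepsilon$: for every fixed $c\geq 2$, a randomized offline algorithm computes all these quantities in $n^{2-\Omega(1/(c\log^2c))}$ time. Without any hypothesis, an exponent below two that is valid for all $c$ exists if and only if such an exponent exists for offline halfspace counting in all fixed dimensions with polynomially bounded coordinates.
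\end{abstract}

\section{Introduction}

\subsection{Resource allocation problems and their prefixes}

Many resources, such as machines, workers, or seats, can only be allocated in whole units. When such a resource is allocated over time and the cumulative allocation is bounded from both sides, quadratic costs lead to the integer quadratic resource allocation problem with nested constraints:
\begin{align*}
\text{QRAP-NC:}\quad \min_{x\in\mathbb{Z}^n}\ &\sum_{i\in\cN}\frac{x_i^2}{2a_i}\\
\text{s.t. }&L_j\leq\sum_{i\in\cN_j}x_i\leq U_j,\quad j\in\cN,\\
&l_i\leq x_i\leq u_i,\quad i\in\cN.
\end{align*}
Here $\cN_j:=\{1,\dots,j\}$, $\cN:=\cN_n$, and $L_n=U_n$ is the total amount of resource. All parameters are integers of absolute value at most $W$, with $a_i\geq1$ and $l_i\leq u_i$. We put $L_0=U_0=0$ and assume that
\begin{equation}
L_{j-1}+l_j\leq L_j\leq U_j\leq U_{j-1}+u_j,\quad j\in\cN.\label{eq_norm}
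\end{equation}
One forward pass that tightens the nested bounds brings any feasible instance into this form.

This article concerns the subproblems that belong to the prefixes of the time horizon. The subproblem QRAP-NC$^j(C)$ has the variables $x_1,\dots,x_j$, with their costs and single-variable bounds, the first $j-1$ nested constraints, and the resource constraint $\sum_{i\in\cN_j}x_i=C$. By~\eqref{eq_norm}, it is feasible precisely for $C$ in
\[
\cI_j:=\{L_{j-1}+l_j,\dots,U_{j-1}+u_j\}.
\]
We denote its optimal value by $F_j(C)$, with $F_j(C)=\infty$ for $C\notin\cI_j$. A number $\delta$ is an \emph{optimal multiplier} of QRAP-NC$^j(C)$ if $C$ minimizes $F_j(C')-\delta C'$ over all $C'$. Equivalently, the optimal solutions of the subproblem remain optimal when its resource constraint is relaxed with Lagrange multiplier $\delta$.

The \emph{sequential problem} SEQ asks, for every $j\in\cN$ and both $C\in\{L_j,U_j\}$, for
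\begin{enumerate}
\item[(a)] an optimal multiplier of QRAP-NC$^j(C)$, and
\item[(b)] the last component $x_j$ of an optimal solution to QRAP-NC$^j(C)$.
\end{enumerate}
For a storage device, these are the marginal price and the decision in period $j$ if the device has to be as empty or as full as possible at the end of that period. Both the input and the output of SEQ consist of $O(n)$ numbers.

\subsection{Background and contribution}

Schoot Uiterkamp, Hurink, and Gerards~\cite{SHG} solve the above subproblems in the order $j=1,\dots,n$. They replace each of them by a problem without nested constraints that has the same optimal values, and thus the same multipliers. Their initial algorithm \cite[Algorithm~2]{SHG} takes $O(n^2)$ time, and they remark that it applies to integer variables within the same bound. Since it computes full solutions, it yields the outputs of SEQ. Their main algorithm computes only the multipliers and thereby solves the continuous version of SEQ in $O(n\log n)$ time.

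It is natural to expect a similar improvement for integer variables, because integrality has so far been harmless for this class of problems. Without nested constraints, the integer problem takes linear time~\cite{IK}; see also~\cite{CE} for its interpretation as apportionment. With nested constraints, the decomposition algorithm of Vidal, Gribel, and Jaillet~\cite{VGJ} solves the \emph{last} subproblem in $O(n\log n)$ time, for continuous and integer variables alike. The only obstacle to sequential algorithms that we know of is due to Kolmogorov, Pock, and Rol\'inek \cite[Section~4.3]{KPR}. For a closely related total variation problem, they show that one cannot improve on $O(n\log n)$ time while computing all intermediate multipliers. We are not aware of an earlier subquadratic algorithm or a stronger lower bound for SEQ.

We determine the exponent of SEQ under a standard assumption. Our model is the word RAM with words of logarithmic length, and logarithms have base two. Unless stated otherwise, algorithms may be randomized and err with probability at most $1/3$.

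\medskip
\noindent\textbf{Orthogonal Vectors Hypothesis (OVH).} \emph{For every $\varepsilon>0$ there is a $c_0\geq1$ such that no algorithm decides in $O(N^{2-\varepsilon})$ time whether two given sets $\mathcal{X},\mathcal{Y}$ of $N$ vectors in $\{0,1\}^{\lceil c_0\log N\rceil}$ contain $\xi\in\mathcal{X}$ and $\zeta\in\mathcal{Y}$ with $\ip{\xi}{\zeta}=0$.}
\medskip

OVH follows from the Strong Exponential Time Hypothesis for randomized algorithms~\cite{IPZ,W05}. Our results are the following.
\begin{enumerate}
\item Under OVH, for every $\varepsilon>0$ there is a $c$ such that neither output (a) nor output (b) can be computed in $O(n^{2-\varepsilon})$ time for $W\leq n^c$ (Theorem~\ref{th_lower}). Thus, for integer variables, the exponent of the initial algorithm of~\cite{SHG} is optimal among all algorithms that produce one of these outputs.
\item For every fixed $c\geq2$, instances of SEQ with $W\leq n^c$ can be solved offline in randomized $n^{2-\Omega(1/(c\log^2c))}$ time (Theorem~\ref{th_upper}). Hence the quantifiers in the first result cannot be interchanged. Under OVH, a polynomial improvement on $n^2$ is possible for $W\leq n^{O(1)}$ and impossible for any bound $W\leq n^{\omega(1)}$.
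\item SEQ has an exponent below two that does not depend on $c$ if and only if offline halfspace counting, with polynomially bounded coordinates, has one that is valid in all fixed dimensions (Theorem~\ref{th_equiv}). This statement needs no hypothesis.
\end{enumerate}

All three results rest on a connection between SEQ and the evaluation of $\sum_i\lfloor a_i\delta+\frac12\rfloor$ at many points $\delta$. For the lower bound, we show that such sums can count points in halfspaces. The hardness of low-dimensional geometric problems under OVH was established by Williams~\cite{W18} and Chen~\cite{Chen}, and recently for every (constructible) superconstant dimension by Saha, Xu, and Ye~\cite{SXY} using algebraic number theory. The hardness of halfspace counting can be deduced from \cite[Lemma~3.1]{SXY}, and we do not claim it as new. We keep the block encoding of these works, but use the counts to obtain a short elementary proof.

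For the upper bound, we use the polynomial method, which evaluates low-degree polynomials on groups of inputs by rectangular matrix multiplication~\cite{W14,AWY,AW15}. Our saving has the same form as that of Alman and Williams~\cite{AW15} for Hamming nearest neighbors. To construct polynomials for the rounding function, we combine two known ideas: sampling the terms of a Fourier expansion according to their size~\cite{BS}, and requiring accuracy only where a linear form is close to its mean~\cite{AW17}.

The article is organized as follows. Section~\ref{sec_mult} describes the multipliers of the integer subproblems. Section~\ref{sec_lower} proves the lower bound, and Section~\ref{sec_upper} presents the algorithm and the equivalence. Section~\ref{sec_concl} contains our conclusions. Two proofs are deferred to the appendix.

\section{Multipliers and rounded sums}
\label{sec_mult}

In this section, we derive a recursion that characterizes the multipliers and introduce the problem that underlies the rest of the article. We write $\rd{y}:=\lfloor y+\frac12\rfloor$ and $\clip(y;A,B):=\max(A,\min(y,B))$ for $A\leq B$.

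Raising $x_i$ from $k-1$ to $k$ costs $(2k-1)/(2a_i)$. For $l_i<k\leq u_i$, we call these numbers the \emph{marginal costs} of variable $i$. They lie in $(-W,W)$, and the number of them that are at most $\delta$ is $x_i[\delta]-l_i$, where
\[
x_i[\delta]:=\clip(\rd{a_i\delta};l_i,u_i).
\]
To take the nested constraints into account, we define $z^0[\delta]:=0$ and
\begin{equation}
z^j[\delta]:=\clip(z^{j-1}[\delta];L_{j-1},U_{j-1})+x_j[\delta],\quad j\in\cN.\label{eq_z}
\end{equation}
The \emph{increments} of $F_j$ are the numbers $F_j(C)-F_j(C-1)$ with $C-1,C\in\cI_j$.

\begin{lemma}
\label{lem_struct}
The increments of $F_j$ are non-decreasing in $C$, each of them is a marginal cost, and exactly $z^j[\delta]-\min\cI_j$ of them are at most $\delta$. For $C\in\cI_j$, the optimal multipliers of QRAP-NC$^j(C)$ are the numbers $\delta$ with
\[
F_j(C)-F_j(C-1)\leq\delta\leq F_j(C+1)-F_j(C).
\]
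\end{lemma}
\begin{proof}
See Appendix~\ref{app_struct}.
\end{proof}

With continuous variables, all variables strictly between their bounds contribute $(\sum_ia_i)\delta$ to the total allocation, so that one number represents all of them. This is the bookkeeping on which the fast algorithm of~\cite{SHG} relies. With integer variables, the contribution is $\sum_i\rd{a_i\delta}$. This leads to the following problem.

\medskip
\noindent\textbf{ROUND.} An instance of \emph{size} $m$ consists of a power of two $M\geq2$ (the \emph{modulus}), at most $m$ \emph{weights} $a_i\in\{1,\dots,M\}$, and at most $m$ \emph{arguments} $\delta_k=t_k/M$ with $t_k\in\{0,\dots,M-1\}$. Compute $S(\delta_k):=\sum_i\rd{a_i\delta_k}$ for every $k$.

\section{A quadratic lower bound for SEQ}
\label{sec_lower}

We prove the lower bound by three reductions. Section~\ref{sec_red1} solves ROUND by means of SEQ, Section~\ref{sec_red2} solves halfspace counting by means of ROUND, and Section~\ref{sec_red3} detects orthogonal vectors by means of halfspace counting. We combine them in Section~\ref{sec_bound}.

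\subsection{Computing rounded sums from the subproblems}
\label{sec_red1}

The first variables of the constructed instances represent the weights. Each later variable compares a rounded sum with a guess.

\begin{lemma}
\label{lem_seq}
An instance of ROUND of size $m$ and modulus $M$ can be solved in $m\polylog(mM)$ time plus $O(\log(mM))$ calls to an algorithm that returns only output (a), or only output (b), for the subproblems QRAP-NC$^j(L_j)$. Each call is on an instance with $n=3m$ variables and parameters in $\{0,\dots,3mM^2\}$.
\end{lemma}
\begin{proof}
We may assume that there is at least one weight and that $\delta_1<\delta_2<\cdots$. Let $A:=\sum_ia_i$, and let $\mu_1\leq\dots\leq\mu_A$ be the numbers $(2h-1)/(2a_i)$ with $1\leq h\leq a_i$. For $\delta\in[0,1)$, exactly $S(\delta)$ of them are at most $\delta$.

We determine the binary digits of all $S(\delta_k)$ simultaneously, starting with the most significant one. To find the digit of value $2^e$, we test whether
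\begin{equation}
S(\delta_k)\leq G_k,\quad\text{where }G_k:=2^{e+1}\lfloor S(\delta_k)/2^{e+1}\rfloor+2^e-1.\label{eq_test}
\end{equation}
The guesses $G_k$ are known from the earlier digits, and they are non-decreasing in $k$. Tests with $G_k\geq A$ hold trivially and are discarded. It remains to carry out the other tests of one round by one call.

In both constructions below, the \emph{base variable} for $a_i$ has weight $a_i$ and bounds $0$ and $a_i$. The base variables come first, followed by as many variables fixed at zero as are needed to obtain $n=3m$. All these variables get the redundant nested bounds $L_j=0$ and $U_j=\sum_{i\leq j}u_i$. Variables fixed at zero have weight one. At the very last index we lower $U_n$ to $L_n$, which does not affect any $F_j$.

\emph{Output (a).} We take two copies of each base variable. Their value function $F$ on $\{0,\dots,2A\}$ has the increments $\mu_1,\mu_1,\mu_2,\mu_2,\dots,\mu_A,\mu_A$. For each distinct guess $G$, in increasing order, we append a variable $j$ that is fixed at zero and has $L_j=2G+1$ and $U_j=2A$. Then $F_j$ is the restriction of $F$ to $\{L_{j-1},\dots,2A\}$, and this set contains $2G$, $2G+1$, and $2G+2$. By Lemma~\ref{lem_struct}, the only optimal multiplier of QRAP-NC$^j(L_j)$ is $\mu_{G+1}$. Test~\eqref{eq_test} holds if and only if $\mu_{G_k+1}>\delta_k$.

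\emph{Output (b).} We take one copy of each base variable. For $k=1,2,\dots$, we append a variable $j_k$ with weight $2M^2$, bounds $l_{j_k}=2Mt_k$ and $u_{j_k}=2Mt_k+1$, and nested bounds
\[
L_{j_k}=G_k+\sum_{h\leq k}u_{j_h},\qquad U_{j_k}=A+\sum_{h\leq k}u_{j_h}.
\]
Its only marginal cost is $\nu_k=\delta_k+1/(4M^2)$. A number $\mu_h$ that exceeds $\delta_k$ does so by at least $1/(2M^2)$. Hence $\nu_k$ differs from all other marginal costs and has rank $S(\delta_k)+k$ among those of the first $j_k$ variables.

In QRAP-NC$^{j_k}(L_{j_k})$, all nested constraints follow from the other constraints. For the upper ones this is immediate. For the lower ones, note that for $h<k$
\[
\sum_{i\leq j_h}x_i\geq L_{j_k}-\sum_{h<h'\leq k}u_{j_{h'}}=L_{j_h}+G_k-G_h\geq L_{j_h}.
\]
Every optimal solution therefore starts from the lower bounds and adds $G_k+k$ units of smallest marginal cost. It has $x_{j_k}=u_{j_k}$ if and only if test~\eqref{eq_test} holds.

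Both instances satisfy~\eqref{eq_norm}, and no parameter exceeds $mM+2mM^2\leq3mM^2$.
\end{proof}

These instances also satisfy $L_1=l_1$, $U_1=u_1$, and $L_j<U_j$ for $j<n$, as is assumed in~\cite{SHG}.

\subsection{Counting points in halfspaces by rounded sums}
\label{sec_red2}

We use offline halfspace counting in the following form.

\medskip
\noindent\textbf{COUNT$(N,K,P)$.} Given a list of at most $N$ points $p\in\{0,\dots,P\}^K$ and at most $N$ queries $(v,T)$ with $v\in\{0,\dots,P\}^K$ and $T\in\{0,\dots,KP^2\}$, compute for each query the number of points with $\ip{p}{v}\geq T$.
\medskip

By Kronecker substitution, we make $\ip{p}{v}$ the first digit behind the radix point of a product $a\delta$. This digit decides in which direction the product is rounded.

\begin{lemma}
\label{lem_count}
For fixed $K$, an instance of COUNT$(N,K,P)$ reduces in $N\polylog(NP)$ time to one instance of ROUND of size $2N$ and modulus at most $(8KP^2)^{K+1}$.
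\end{lemma}
\begin{proof}
Let $Q$ be the power of two with $4KP^2\leq Q<8KP^2$, and let $M:=Q^{K+1}$. With $p_0:=1$, we assign to a point $p$ the weight $a$, and to a query $(v,T)$ the arguments $\delta$ and $\delta'$, given by
\[
a:=\sum_{r=0}^Kp_rQ^r,\qquad \delta:=\sum_{r=1}^Kv_rQ^{-r-1},\qquad\delta':=\delta+\frac{Q/2-T}{Q}.
\]
We have $1\leq a<M$, and both arguments are multiples of $1/M$ in $[0,1)$. Splitting the terms $p_rv_{r'}Q^{r-r'-1}$ of $a\delta$ according to $r>r'$, $r=r'$, and $r<r'$ gives
\[
a\delta=I+\frac{\ip{p}{v}+E}{Q},\qquad I\in\mathbb{Z},\qquad0\leq E\leq\frac{KP^2}{Q-1}<1.
\]
Since $\ip{p}{v}+E<Q/2$, we have $\rd{a\delta}=I$. Moreover,
\[
a\delta'+\frac12=I+\frac{a-1}{Q}\Bigl(\frac Q2-T\Bigr)+\Bigl(1+\frac{\ip{p}{v}-T+E}{Q}\Bigr).
\]
The second term is an integer because $a\equiv1\pmod Q$. The third lies in $[1,2)$ if $\ip{p}{v}\geq T$ and in $[0,1)$ otherwise. Summing over the points, we find that the answer to the query is
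\[
S(\delta')-S(\delta)-\Bigl(\frac Q2-T\Bigr)\sum_i\frac{a_i-1}{Q}.\qedhere
\]
\end{proof}

\subsection{Detecting orthogonal vectors by counting}
\label{sec_red3}

If we apply Lemma~\ref{lem_count} directly to Boolean vectors of dimension $d=\Theta(\log N)$, we obtain numbers of size $N^{\Theta(\log\log N)}$. To stay within polynomial size, we first pack the coordinates in a \emph{constant} base $q$. The digits of the product then interfere with each other. However, the interference is only of order $d/q$, and a polynomial of comparable degree corrects for it.

\begin{lemma}
\label{lem_ov}
Fix an integer $q\geq8$. Let $d=qb$ for an integer $b\geq1$, and let $P:=q^b$. Whether two sets $\mathcal{X},\mathcal{Y}\subseteq\{0,1\}^d$ of $N$ vectors contain an orthogonal pair can be decided by solving $O(P^9)$ instances of COUNT$(N,q,P)$ and spending $P^9N(d\log N)^{O(1)}$ additional time.
\end{lemma}
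\begin{proof}
We index the coordinates by pairs $(r,k)$ with $1\leq r\leq q$ and $0\leq k<b$. For $\xi\in\mathcal{X}$ and $\zeta\in\mathcal{Y}$, define $p(\xi),v(\zeta)\in\{0,\dots,P-1\}^q$ by
\[
p_r(\xi):=\sum_k\xi_{r,k}q^k,\qquad v_r(\zeta):=\sum_k\zeta_{r,k}q^{b-1-k}.
\]
Then $\ip{p(\xi)}{v(\zeta)}/q^{b-1}=Z(\xi,\zeta)+E(\xi,\zeta)$, where
\[
Z(\xi,\zeta):=\sum_r\sum_{k\geq k'}\xi_{r,k}\zeta_{r,k'}q^{k-k'}
\]
and $E$ is the same sum over $k<k'$. The number $Z$ is an integer, and $0\leq E\leq d/(q-1)\leq2b$. Let $\tau(\xi,\zeta):=\lfloor\ip{p(\xi)}{v(\zeta)}/q^{b-1}\rfloor$, which lies in $\{0,\dots,q^2P-1\}$. We obtain
\begin{equation}
Z(\xi,\zeta)\equiv\ip{\xi}{\zeta}\pmod q,\qquad\tau(\xi,\zeta)-2b\leq Z(\xi,\zeta)\leq\tau(\xi,\zeta).\label{eq_window}
\end{equation}

For each $\zeta\in\mathcal{Y}$ and $\tau\in\{0,\dots,q^2P-1\}$, consider the nonnegative polynomial
\[
\Phi_{\zeta,\tau}(\xi):=\prod_{\substack{\tau-2b\leq h\leq\tau\\ q\nmid h}}\bigl(Z(\xi,\zeta)-h\bigr)^2\ \prod_{h=1}^b\bigl(\ip{\xi}{\zeta}-hq\bigr)^2.
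\]
For $\tau=\tau(\xi,\zeta)$, relation~\eqref{eq_window} leaves three cases:
\begin{itemize}
\item If $q$ does not divide $\ip{\xi}{\zeta}$, the factor with $h=Z(\xi,\zeta)$ occurs in the first product and vanishes.
\item If $\ip{\xi}{\zeta}$ is a positive multiple of $q$, the second product vanishes.
\item If $\ip{\xi}{\zeta}=0$, then $q$ divides $Z(\xi,\zeta)$ and no factor vanishes.
\end{itemize}
Thus $\zeta$ is orthogonal to a vector in $\mathcal{X}$ if and only if $\Psi(\zeta):=\sum_{\xi\in\mathcal{X}}\Phi_{\zeta,\tau(\xi,\zeta)}(\xi)$ is positive.

It remains to compute $\Psi$. As $Z$ is linear in $\xi$, the degree of $\Phi_{\zeta,\tau}$ is at most $6b+2\leq8b$. On $\{0,1\}^d$ we can therefore write $\Phi_{\zeta,\tau}(\xi)=\sum_J\phi_{\zeta,\tau,J}\prod_{i\in J}\xi_i$, where $J$ ranges over the sets of at most $8b$ coordinates. There are at most $(\mathrm{e}d/(8b))^{8b}\leq P^8$ such sets. Multiplying out one linear factor at a time gives the coefficients, which have $d^{O(1)}$ bits, in $P^8d^{O(1)}$ time per pair $(\zeta,\tau)$. With $\mathcal{X}_J:=\{\xi\in\mathcal{X}:\xi_i=1\text{ for all }i\in J\}$, we have
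\[
\Psi(\zeta)=\sum_\tau\sum_J\phi_{\zeta,\tau,J}\,\bigl|\{\xi\in\mathcal{X}_J:\tau(\xi,\zeta)=\tau\}\bigr|.
\]
For each $J$ and each $\tau\in\{0,\dots,q^2P\}$, we solve COUNT with the points $p(\xi)$, $\xi\in\mathcal{X}_J$, and the queries $(v(\zeta),\tau q^{b-1})$, $\zeta\in\mathcal{Y}$. The required cardinalities are the differences of the answers for consecutive values of $\tau$. This uses at most $(q^2P+1)P^8$ instances.
\end{proof}

\subsection{The lower bound}
\label{sec_bound}

\begin{theorem}
\label{th_lower}
Assume OVH. For every $\varepsilon>0$ there is a $c$ such that, on instances of QRAP-NC with parameters in $\{0,\dots,\lfloor n^c\rfloor\}$, no algorithm performs either of the following tasks in $O(n^{2-\varepsilon})$ time:
\begin{enumerate}
\item[(a)] computing an optimal multiplier of QRAP-NC$^j(L_j)$ for every $j\in\cN$;
\item[(b)] computing the last component of an optimal solution to QRAP-NC$^j(L_j)$ for every $j\in\cN$.
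\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\varepsilon\leq1$. Let $c_0$ be the constant that OVH provides for $\varepsilon/3$. Choose an integer $q\geq8$ with $18c_0(\log q)/q\leq\varepsilon/2$, and set $c:=11c_0\log q$. Suppose that one of the tasks can be performed in $O(n^{2-\varepsilon})$ time for this $c$.

Consider two sets of $N$ vectors of dimension $\lceil c_0\log N\rceil$, with $N$ large. We append zeros so that the dimension $d\leq2c_0\log N$ is a multiple of $q$. Then $P=q^{d/q}\leq N^{2c_0(\log q)/q}$, and Lemma~\ref{lem_ov} produces $O(P^9)=O(N^{\varepsilon/2})$ instances of COUNT. By Lemma~\ref{lem_count}, each becomes an instance of ROUND of size $2N$ and modulus
\[
M\leq(8qP^2)^{q+1}\leq N^{5c_0\log q}.
\]
Lemma~\ref{lem_seq} solves this instance by $O(\log N)$ calls with $n=6N$ variables and parameters at most $6NM^2\leq n^c$.

We repeat each call $O(\log N)$ times and decide each test~\eqref{eq_test} by majority, so that all tests are correct with probability at least $2/3$. The total time is $N^{\varepsilon/2}N^{2-\varepsilon}\polylog N=O(N^{2-\varepsilon/3})$, which contradicts the choice of $c_0$.
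\end{proof}

Under OVH, the theorem and its proof have two further consequences, again for every $\varepsilon>0$ and a suitable $c$.
\begin{enumerate}
\item An algorithm that receives the variables one by one, and reports (a) or (b) after each arrival, cannot work in $O(n^{1-\varepsilon})$ amortized time per arrival. The initial algorithm of~\cite{SHG} spends $O(n)$ time per arrival.
\item For vote counts $a_i$, the Sainte-Lagu\"e method awards seats in the order of the numbers $\mu_1,\mu_2,\dots$ in the proof of Lemma~\ref{lem_seq}. For $n$ parties and one house size $C$, the threshold $\mu_C$ can be found in $O(n)$ time~\cite{CE}. The tests~\eqref{eq_test} need only such thresholds. Hence the thresholds for $n$ given house sizes cannot be found in $O(n^{2-\varepsilon})$ time, even if all input numbers are at most $n^c$.
\end{enumerate}

\section{A subquadratic algorithm for polynomially bounded parameters}
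\label{sec_upper}

In this section, we show that no single value of $c$ works in Theorem~\ref{th_lower} for all $\varepsilon$. Section~\ref{sec_remove} reduces SEQ to ROUND with polylogarithmic overhead, and Section~\ref{sec_round} gives a subquadratic algorithm for ROUND. Section~\ref{sec_time} derives the resulting bounds.

\subsection{Removing the constraints}
\label{sec_remove}

Let $M$ be the power of two with $4W^2<M\leq8W^2$, and let $\Gamma$ be the set of multiples of $1/M$ in $[-W,W]$. A \emph{range sum} is a number
\[
X_{h,j}(\delta):=\sum_{h<i\leq j}x_i[\delta],\qquad0\leq h\leq j\leq n,\quad\delta\in\Gamma.
\]
A \emph{batch} is a collection of $O(n)$ range sums that are all specified before any of them is evaluated. If we treated the subproblems from left to right, each range sum would depend on the previous ones. To obtain few batches, we instead compose the steps of recursion~\eqref{eq_z} over blocks of doubling length. Such compositions of clipping maps are also used in~\cite{KPR}.

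\begin{lemma}
\label{lem_nested}
SEQ can be solved by evaluating $O(\log n\log(2W))$ batches and spending $n\polylog(nW)$ additional time.
\end{lemma}
\begin{proof}
For a start value $\sigma\in[L_h,U_h]$, define $Y_{h,h}(\sigma,\delta):=\sigma$ and
\[
Y_{h,j}(\sigma,\delta):=\clip\bigl(Y_{h,j-1}(\sigma,\delta)+x_j[\delta];L_j,U_j\bigr),\quad j>h.
\]
This quantity is non-decreasing in $\sigma$ and $\delta$. For $A\leq B$ and $L\leq U$, we have
\[
\clip(\clip(y;A,B);L,U)=\clip\bigl(y;\clip(A;L,U),\clip(B;L,U)\bigr).
\]
Indeed, if the two intervals meet, both sides project $y$ onto their intersection. Otherwise, both sides equal the endpoint of $[L,U]$ nearest to $[A,B]$. By induction on $j$, it follows that
\begin{equation}
Y_{h,j}(\sigma,\delta)=\clip\bigl(\sigma+X_{h,j}(\delta);\,Y_{h,j}(L_h,\delta),\,Y_{h,j}(U_h,\delta)\bigr).\label{eq_comp}
\end{equation}

\emph{Tables.} The blocks of level $e$ are the nonempty sets $\{h+1,\dots,h+2^e\}\cap\cN$, where $h\geq0$ is a multiple of $2^e$. Consider an index $j$ in such a block and $\sigma\in\{L_h,U_h\}$. The points $\delta\in\Gamma$ with $Y_{h,j}(\sigma,\delta)=L_j$ form an initial segment of $\Gamma$, and those with $Y_{h,j}(\sigma,\delta)=U_j$ form a final segment. The \emph{table} of the block stores the ends of these segments for all its indices and both start values.

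Given the table, one range sum suffices to evaluate $Y_{h,j}(\sigma,\delta)$. Let $i$ be the largest index with $h<i\leq j$ for which $\delta$ lies in one of the two segments, or $i=h$ if there is none. We find $i$ in $O(\log n)$ steps with a binary tree that stores the longest initial and final segment below each node. The value $Y_{h,i}(\sigma,\delta)$ is known. At the indices $i+1,\dots,j$ the value lies strictly between the nested bounds, so no clipping occurs and $Y_{h,j}(\sigma,\delta)=Y_{h,i}(\sigma,\delta)+X_{i,j}(\delta)$.

\emph{Constructing the tables.} At level zero, $Y$ can be evaluated directly, and binary search over $\Gamma$ gives the tables. Consider a block of a higher level whose left half is $\{h+1,\dots,g\}$. The entries for $j\leq g$ are copied from that half. For $j>g$, we have
\[
Y_{h,j}(\sigma,\delta)=Y_{g,j}\bigl(Y_{h,g}(\sigma,\delta),\delta\bigr).
\]
By~\eqref{eq_comp}, this value is determined by $Y_{h,g}(\sigma,\delta)$, $Y_{g,j}(L_g,\delta)$, $Y_{g,j}(U_g,\delta)$, and $X_{g,j}(\delta)$. With the tables of the two halves, these require four range sums, none of which depends on another. We run the $O(n)$ binary searches of one level simultaneously. This takes $O(\log|\Gamma|)=O(\log(2W))$ batches for each of the $\lceil\log n\rceil$ levels.

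\emph{Recovering the outputs.} By~\eqref{eq_z}, we have $z^j[\delta]=Y_{0,j-1}(0,\delta)+x_j[\delta]$. The table of the block $\cN$ thus gives $z^j[\delta]$ from one range sum. Let $C\in\{L_j,U_j\}$. If $C=\min\cI_j$, then $-W$ is an optimal multiplier and $x_j=l_j$. Otherwise, $z^j[-W]<C\leq z^j[W]$, and binary search finds consecutive points $\delta^-<\delta^+$ of $\Gamma$ with $z^j[\delta^-]<C\leq z^j[\delta^+]$. We again run all these searches simultaneously.

By Lemma~\ref{lem_struct}, the optimal multiplier $\mu:=F_j(C)-F_j(C-1)$ lies in $(\delta^-,\delta^+]$ and has denominator at most $2W$. Distinct fractions with such denominators differ by at least $1/(4W^2)>1/M$. Hence $\mu$ is the only one in $[\delta^-,\delta^+]$, and continued fractions find it in $\polylog(2W)$ time.

As shown in Appendix~\ref{app_struct}, an optimal solution corresponds to choosing $C-\min\cI_j$ smallest entries from two lists, the second of which holds the marginal costs of variable $j$. We choose all entries that are at most $\mu$ and then drop $z^j[\delta^+]-C$ entries equal to $\mu$, as many as possible from the second list. This gives the last component
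\[
x_j=\max\bigl(x_j[\delta^-],\ x_j[\delta^+]-z^j[\delta^+]+C\bigr).\qedhere
\]
\end{proof}

The single-variable bounds are removed by a standard range tree.

\begin{lemma}
\label{lem_box}
A batch reduces in $n\polylog(nW)$ time to instances of ROUND with modulus $M$ that have size $O(n)$ each and size $O(n\log^2n)$ in total.
\end{lemma}
\begin{proof}
We have $X_{h,j}=X_{0,j}-X_{0,h}$ and
\[
x_i[\delta]=l_i+\mathbf{1}_{\{l_i/a_i\leq\delta\}}(\rd{a_i\delta}-l_i)-\mathbf{1}_{\{u_i/a_i\leq\delta\}}(\rd{a_i\delta}-u_i).
\]
We explain how to sum the second term over $i\leq j$; the third term is treated in the same way. Sort each block by $l_i/a_i$, and call the dyadic intervals of these sorted lists \emph{canonical sets}. Their total size is $O(n\log^2n)$, and each set $\{i\leq j:l_i/a_i\leq\delta\}$ is a disjoint union of $O(\log^2n)$ of them.

For each canonical set, we store the sums of its $l_i$ and of its $a_i$, and we collect the values $\delta$ that use it. Since $\rd{a_i\delta}=a_i\lfloor\delta\rfloor+\rd{a_i(\delta-\lfloor\delta\rfloor)}$, one instance of ROUND per canonical set provides all remaining sums.
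\end{proof}

\subsection{Computing rounded sums}
\label{sec_round}

Fix $c\geq1$ and consider an instance of ROUND of size $m$ and modulus at most $m^c$. We may assume that $m$ is large in terms of $c$. We enlarge the modulus to $M=2^w$ with $w:=\lceil c\log m\rceil$, and we set
\[
\beta:=\frac{1}{200\log(2c)},\qquad\gamma=\gamma(c):=\frac{\beta^2}{4000c},\qquad D:=\lfloor\beta\log m\rfloor,\qquad s:=\lfloor m^\gamma\rfloor.
\]
Since $w\leq2c\log m$ and $\log(2\mathrm{e}c/\beta)\leq12\log(2c)$, the number of multilinear monomials of degree at most $D$ in $w$ variables is at most
\begin{equation}
(\mathrm{e}w/D)^D\leq(2\mathrm{e}c/\beta)^{\beta\log m}\leq m^{0.1}.\label{eq_monomials}
\end{equation}
The next lemma states that polynomials of this degree approximate the rounding errors well enough to recover a sum of $s$ rounded values exactly.

\begin{lemma}
\label{lem_poly}
In $O(m^{1.2})$ time, one can sample a vector $\xi^i\in\{0,1\}^w$ for each weight $a_i$ and a multilinear polynomial $\Pi_k$ of degree at most $D$ for each argument $\delta_k$ such that the following holds. The coefficients are dyadic rationals with $\polylog m$ bits, and for each fixed $k$ and each fixed set $I$ of at most $s$ indices,
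\[
\Pr\Bigl[\,\Bigl|\sum_{i\in I}\bigl(\rd{a_i\delta_k}-a_i\delta_k-\Pi_k(\xi^i)\bigr)\Bigr|<\frac12\Bigr]\geq\frac34.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app_poly}.
\end{proof}

Algorithm~\ref{alg_round} evaluates these polynomials by matrix multiplication. We use the following result of Coppersmith~\cite{Cop}; see also the exposition in~\cite{W14}. For every $\eta>0$, an $N\times\lfloor N^{0.17}\rfloor$ matrix and an $\lfloor N^{0.17}\rfloor\times N$ matrix with integer entries of $\polylog N$ bits can be multiplied in $O(N^{2+\eta})$ time.

\begin{algorithm}[ht]
\caption{A subquadratic algorithm for ROUND.}
\label{alg_round}
\begin{algorithmic}[1]
\STATE Partition the weights into at most $\lceil m/s\rceil$ groups $I$ of size at most $s$; compute $A_I:=\sum_{i\in I}a_i$
\FOR{$\Theta(\log m)$ independent trials}
\STATE Sample the vectors $\xi^i$ and the polynomials $\Pi_k$ of Lemma~\ref{lem_poly}
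\STATE Form the matrix whose row $I$ contains, for each monomial, the sum of its values at $\xi^i$, $i\in I$
\STATE Multiply it by the matrix whose column $k$ contains the coefficients of $\Pi_k$
\STATE For each $I$ and $k$, record the integer nearest to $A_I\delta_k+\sum_{i\in I}\Pi_k(\xi^i)$
\ENDFOR
\STATE For each $I$ and $k$, let $S_{I,k}$ be the most frequently recorded value
\RETURN $\sum_IS_{I,k}$ for each $k$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem_round}
For fixed $c\geq1$, Algorithm~\ref{alg_round} solves ROUND for size $m$ and modulus at most $m^c$ in $O(m^{2-\gamma(c)/2})$ time, with error probability at most $m^{-10}$.
\end{lemma}
\begin{proof}
Entry $(I,k)$ of the matrix product is $\sum_{i\in I}\Pi_k(\xi^i)$. By Lemma~\ref{lem_poly}, the recorded value equals $\sum_{i\in I}\rd{a_i\delta_k}$ with probability at least $3/4$. The error bound follows from the Chernoff bound and a union bound over the at most $m^2$ pairs $(I,k)$.

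By~\eqref{eq_monomials}, both matrices are built in $O(m^{1.2})$ time, and their inner dimension is at most $N^{0.17}$ for $N:=\lceil m/s\rceil$. We scale the second matrix to integers and split it into at most $s$ parts of $N$ columns. With $\eta=\gamma/4$, the product takes $O(sN^{2+\eta})=O(m^{2-3\gamma/4})$ time. The other steps of a trial take $mN\polylog m$ time. Summing over the trials gives the claim.
\end{proof}

\subsection{Time complexity of SEQ}
\label{sec_time}

\begin{theorem}
\label{th_upper}
There is an absolute constant $\gamma_0>0$ such that, for every fixed $c\geq1$, instances of SEQ with $W\leq n^c$ can be solved in
\[
O\bigl(n^{2-\gamma_0/(c\log^2(2c))}\bigr)
\]
time by a randomized algorithm with error probability at most $1/n$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Lemmas~\ref{lem_nested} and~\ref{lem_box} produce instances of ROUND with sizes $m=O(n)$, total size $n\polylog n$, and modulus at most $8n^{2c}$. If $m<\sqrt n$, we solve the instance directly in $O(m\sqrt n)$ time. Otherwise, its modulus is at most $m^{5c}$, and Lemma~\ref{lem_round} solves it in $O(mn^{1-\gamma(5c)/2})$ time with error probability at most $n^{-5}$.

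The total time is therefore $O(n^{2-\gamma(5c)/3})$, where $\gamma(5c)=\Omega(1/(c\log^2(2c)))$. A union bound over the instances gives the error probability.
\end{proof}

The reduction also shows that the difficulty of SEQ comes from having many different weights. If the $a_i$ take only $k$ values, each rounded sum can be computed from $k$ terms, and SEQ takes $nk\polylog(nW)$ time deterministically.

Finally, Lemma~\ref{lem_count} has a converse, which leads to a characterization that is independent of OVH.

\begin{theorem}
\label{th_equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is an $\varepsilon>0$ such that, for every fixed $c$, SEQ with $W\leq n^c$ can be solved in $O(n^{2-\varepsilon})$ time.
\item[(ii)] There is an $\varepsilon>0$ such that, for all fixed $K$ and $c$, COUNT$(N,K,P)$ with $P\leq N^c$ can be solved in $O(N^{2-\varepsilon})$ time.
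\end{enumerate}
\end{theorem}
\begin{proof}
In both directions, we reduce error probabilities by majority votes as before. Lemmas~\ref{lem_seq} and~\ref{lem_count} show that (i) implies (ii).

Assume (ii) with $\varepsilon\leq1$, and consider an instance of ROUND of size $m$ and modulus $M\leq m^c$. Let $B:=\lceil m^{\varepsilon/2}\rceil$ and $K:=\lfloor2c/\varepsilon\rfloor+1$, so that $B^K>M$. Write each weight as $a=\sum_{r=0}^{K-1}p_rB^r$ with $0\leq p_r<B$. For an argument $t/M$, put $v_r:=B^rt\bmod M$. Then $\ip{p}{v}<KBM$ and
\[
\rd{at/M}=\sum_{r=0}^{K-1}p_r\lfloor B^rt/M\rfloor+\sum_{\tau=1}^{KB}\mathbf{1}_{\{\ip{p}{v}\geq\tau M-M/2\}}.
\]
The sum of the first term over all weights follows from the $K$ sums of their digits. The sums of the second term, for all arguments together, follow from $KB$ instances of COUNT$(m,K,\max(B,M))$. Hence ROUND takes $m^{2-\varepsilon/2}\polylog m$ time for every $c$. Using this bound in the proof of Theorem~\ref{th_upper} gives (i) with $\varepsilon/3$.
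\end{proof}

\section{Conclusions}
\label{sec_concl}

Near-linear time suffices for the multipliers of all continuous prefix subproblems~\cite{SHG}, and for the solution of one integer problem~\cite{VGJ}. We showed that, under OVH, the multipliers of all integer prefix subproblems admit no exponent below two that holds for all polynomial bounds on the parameters. For each single polynomial bound, we obtained such an exponent. Under OVH, a near-linear integer algorithm must therefore leave some of these intermediate multipliers and decisions undetermined, as the decomposition algorithm does.

Several questions remain. The constant $c$ in Theorem~\ref{th_lower} is not explicit, because it depends on the constant in OVH. The algorithm of Theorem~\ref{th_upper} serves to delimit the lower bound, and its saving is far too small to be of practical use. It also needs randomness and the entire input in advance. It would be interesting to know whether polynomially bounded parameters allow a polynomial saving when the variables arrive one at a time, and how the best saving depends on $c$.

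\appendix

\section{Proofs of Lemmas~\ref{lem_struct} and~\ref{lem_poly}}

\subsection{Proof of Lemma~\ref{lem_struct}}
\label{app_struct}

We use induction on $j$, starting from $\cI_0=\{0\}$ and $F_0(0)=0$. We have
\[
F_j(C)=\min\Bigl\{F_{j-1}(C-x_j)+\frac{x_j^2}{2a_j}\ :\ x_j\in\mathbb{Z},\ L_{j-1}\leq C-x_j\leq U_{j-1},\ l_j\leq x_j\leq u_j\Bigr\},
\]
and $\{L_{j-1},\dots,U_{j-1}\}\subseteq\cI_{j-1}$ by~\eqref{eq_norm}.

Consider two non-decreasing lists. The first contains the increments $F_{j-1}(C')-F_{j-1}(C'-1)$ with $L_{j-1}<C'\leq U_{j-1}$, and the second contains the marginal costs of variable $j$. A feasible value of $x_j$ selects initial parts of these lists of lengths $C-x_j-L_{j-1}$ and $x_j-l_j$. Its cost is $F_j(\min\cI_j)$ plus the sum of the selected entries. The optimal choices are thus those that select $C-\min\cI_j$ smallest entries, and the increments of $F_j$ are the entries of the merged list in non-decreasing order.

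By induction, the first list has $\clip(z^{j-1}[\delta];L_{j-1},U_{j-1})-L_{j-1}$ entries that are at most $\delta$. The second has $x_j[\delta]-l_j$. By~\eqref{eq_z}, the total is $z^j[\delta]-\min\cI_j$.

Finally, $F_j(C')-\delta C'$ is a convex sequence. It is minimized at $C$ if and only if neither neighbor of $C$ has a smaller value, which is the stated condition on $\delta$.\qed

\subsection{Proof of Lemma~\ref{lem_poly}}
\label{app_poly}

We expand the rounding error in a Fourier series, sample a few of its terms, and replace each sampled term by a Taylor polynomial in the binary digits of a shifted weight. The random choices are shared by all arguments. For the analysis, we fix an argument $\delta=\delta_k$ and a set $I$ with $|I|\leq s$. All $o(1)$ terms refer to $m\to\infty$ and are uniform in the instance.

\emph{Step 1: Fourier expansion.} Let $y_i:=a_i\delta+\frac12+\frac1{2M}$. Since $a_i\delta+\frac12$ is a multiple of $1/M$, we have $\rd{a_i\delta}=\lfloor y_i\rfloor$, and $y_i$ has distance at least $1/(2M)$ from every integer. The Fourier series of the sawtooth function gives
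\[
\rd{a_i\delta}-a_i\delta=\frac1{2M}+\sum_{f=1}^\infty\frac{\sin(2\pi fy_i)}{\pi f}.
\]
A sum of $\sin(2\pi fy_i)$ over consecutive values of $f$ is at most $1/|\sin(\pi y_i)|\leq M$ in absolute value. By partial summation, the terms with $f\geq M^2$ contribute at most $1/(\pi M)$. As $s/M=o(1)$, we obtain
\begin{equation}
\sum_{i\in I}(\rd{a_i\delta}-a_i\delta)=\sum_{i\in I}\sum_{f=1}^{M^2-1}\frac{\sin(2\pi fy_i)}{\pi f}+o(1).\label{eq_fourier}
\end{equation}

\emph{Step 2: sampling frequencies.} Draw $e$ uniformly from $\{0,\dots,2w-1\}$, and then $f$ uniformly from $\{2^e,\dots,2^{e+1}-1\}$. Put $\omega(f):=2w\,2^e/(\pi f)\leq2w/\pi$. The random variable $\omega(f)\sum_{i\in I}\sin(2\pi fy_i)$ is at most $2sw/\pi$ in absolute value, and its expectation is the double sum in~\eqref{eq_fourier}.

We draw $H:=400s^2w^2$ independent frequencies $f_1,\dots,f_H$. By Chebyshev's inequality, the average
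\begin{equation}
\frac1H\sum_{\nu=1}^H\omega(f_\nu)\sum_{i\in I}\sin(2\pi f_\nu y_i)\label{eq_sample}
\end{equation}
differs from the double sum by more than $1/10$ with probability at most $1/\pi^2<1/9$.

\emph{Step 3: shifting the weights.} Independently of the frequencies, draw $\rho$ uniformly from $\{0,\dots,M-1\}$. Let $\xi^i=(\xi^i_0,\dots,\xi^i_{w-1})$ be the binary digits of $(a_i+\rho)\bmod M$. Each $\xi^i$ is uniformly distributed on $\{0,1\}^w$. Let $\theta_{\nu,r}\in[0,1)$ be the fractional part of $2^rf_\nu\delta$, and define
\[
\Lambda_\nu(\xi):=\sum_{r=0}^{w-1}\theta_{\nu,r}\Bigl(\xi_r-\frac12\Bigr),\qquad
\varphi_\nu:=\frac12\sum_{r=0}^{w-1}\theta_{\nu,r}+f_\nu\Bigl(\frac12+\frac1{2M}-\rho\delta\Bigr).
\]
Since $M\delta$ is an integer, we have $f_\nu y_i\equiv\varphi_\nu+\Lambda_\nu(\xi^i)\pmod1$.

The coefficients $\theta_{\nu,r}$ do not depend on $\rho$. For fixed frequencies and large $m$, Hoeffding's inequality therefore yields
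\[
\Pr\bigl[|\Lambda_\nu(\xi^i)|>D/35\bigr]\leq2\exp\Bigl(-\frac{2D^2}{1225w}\Bigr)\leq2\exp\Bigl(-\frac{\beta^2\log m}{1000c}\Bigr)\leq2m^{-4\gamma}.
\]
There are at most $sH\leq400w^2m^{3\gamma}$ pairs $(i,\nu)$ with $i\in I$. With probability $1-o(1)$, all of them satisfy $|\Lambda_\nu(\xi^i)|\leq D/35$.

\emph{Step 4: Taylor approximation.} Let $T_\nu$ be the Taylor polynomial of degree $D-1$ at zero of the function $y\mapsto\sin(2\pi(\varphi_\nu+y))$. For $|y|\leq D/35$, its error is at most
\[
\frac{(2\pi|y|)^D}{D!}\leq\Bigl(\frac{2\pi\mathrm{e}}{35}\Bigr)^D\leq2^{-D}.
\]
Define
\[
\Pi_k(\xi):=\frac1H\sum_{\nu=1}^H\omega(f_\nu)\,T_\nu(\Lambda_\nu(\xi)).
\]
On the event of Step~3, the sum $\sum_{i\in I}\Pi_k(\xi^i)$ differs from~\eqref{eq_sample} by at most $sw2^{-D}$, which is $o(1)$ because $\gamma<\beta$. Altogether, the error in the statement of the lemma is at most $1/10+o(1)$ with probability at least $8/9-o(1)$.

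\emph{Step 5: computing the coefficients.} The polynomial $\Pi_k$ is a linear combination of the $HD$ powers $\Lambda_\nu^r$ with $0\leq r<D$. We replace each coefficient of this combination by a dyadic rational within distance $2^{-w^2}$, which takes $w^{O(1)}$ time per coefficient. As $|\Lambda_\nu|\leq w$ on $\{0,1\}^w$, this changes $\sum_{i\in I}\Pi_k(\xi^i)$ by at most $sHDw^D2^{-w^2}=o(1)$. The probability bound of the lemma thus holds for large $m$.

The forms $\Lambda_\nu$ have dyadic coefficients with $O(w)$ bits. We expand their powers exactly, one factor at a time, using $\xi_r^2=\xi_r$. All numbers have $\polylog m$ bits. By~\eqref{eq_monomials}, the time for all arguments together is $m\cdot H\cdot m^{0.1}\polylog m=O(m^{1.2})$.\qed

\end{document}
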